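# A sharp threshold for adaptive estimation of a density from mixtures under multiplicative censoring

Claude

*Autonomous unpublished manuscript*

**Abstract:** We estimate one component of a finite mixture with known varying weights from multiplicatively censored data. The $m\ge2$ components are bounded densities on $[0,1]$ in Besov balls $B^{s_d}_{p,q}(M)$, with $p\ge2$ and $M$ large enough. Their smoothness indices are unknown, may differ, and lie in a known interval $[s_-,s_+]\subset(0,\infty)$. We prove that the minimax mean integrated squared error can be attained adaptively, up to a constant uniform in the sample size $n$ and the weights, if and only if $s_+\le\frac32s_-$. Without censoring, no such restriction is needed. Beyond the threshold, the largest price of adaptation over all weights is an explicit power of $n$, up to a factor $\ln\ln n$. For $m\ge3$, a power loss remains even when the smoothness of the estimated component is known.

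**AMS 2000 subject classifications:** Primary 62G07, 62G20; secondary 62C20.

**Keywords and phrases:** Adaptation, mixture, multiplicative censoring, Besov balls, wavelets.

## 1. Introduction

Consider independent observations
$$Y_i=U_iX_i,\qquad X_i\text{ with density }h_i=\sum_{d=1}^m w_d(i)f_d,\qquad i\in\{1,\dots,n\}.\tag{1.1}$$
The $U_i$ are uniform on $[0,1]$ and independent of the $X_i$. The weights $w_d(i)$ are known, the densities $f_d$ are unknown, and the target is one component $f_\nu$.

The case $m=1$ goes back to Vardi (1989); see also Andersen and Hansen (2001) and Abbaszadeh *et al.* (2012). For uncensored mixtures, see Maiboroda (1996) and Pokhyl'ko (2005). Model (1.1) is due to Chaubey, Chesneau and Doosti (2015). When $f_\nu$ has smoothness $s$, their thresholding estimator has mean integrated squared error (MISE) at most of order $(\rho_n\ln(n/\rho_n)/n)^{2s/(2s+3)}$. Here $\rho_n$ is the variance inflation caused by removing the other components exactly.

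In the sensor network that motivates the model, every component has its own unknown smoothness. This matters when $\rho_n$ is large, since a smooth component need not be removed at high frequencies. We therefore ask: *can one estimator perform as well as if all $m$ smoothness indices were known?*

For $m\ge2$, Besov balls with $p\ge2$ and indices in $[s_-,s_+]$, we obtain the following answer.

- This is possible uniformly over all weights if and only if $s_+\le\frac32s_-$. Without censoring it is possible for every interval (Theorem 5.1).
- Beyond the threshold, the worst weights force the loss of a power of $n$, whose exponent we determine (Theorem 5.2).

The following heuristic explains the number $3/2$. Suppose that many observations come from $(f_1+f_2)/2$, and only $n_0$ from $f_2$. If we know which density has smoothness $s_+$, separating the two costs $n_0^{-2s_+/(2s_++3)}$. Otherwise we must decide to which density an oscillation seen in the sum belongs. At frequency $2^j$, censoring prevents this decision when the oscillation has squared norm below $2^{2j}/n_0$. The resulting cost is $n_0^{-s_-/(s_-+1)}$. The two exponents agree when $s_+=\frac32s_-$.

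Among related works, Fan, Ke and Shi (2026) find minimax rates for uncensored mixtures with unknown weights and a common smoothness. Liu and Gao (2019) study pointwise adaptation for one contaminated sample. Cai and Low (2005) show that adaptation over non-nested classes can cost a power of $n$ for real-valued linear functionals, and our formula (2.4) is modelled on their between-class modulus. We are not aware of an earlier threshold of the above kind for the MISE of a mixture component.

Our estimator follows the matrix shrinkage idea of Efron and Morris (1972). Its basic inequality is a counterpart of the Gaussian oracle inequality of Matsuda (2022), allowing unknown covariances and singular weights at the cost of a constant factor. We also use the pairwise comparisons of Goldenshluger and Lepski (2011) and the constrained risk argument of Brown and Low (1996).

Sections 2 and 3 fix the setting. Section 4 constructs the estimators, Section 5 states the results and Section 6 proves them.

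## 2. Assumptions

To treat censored and uncensored data together, let each $U_i$ be a product of $\omega\in\{0,1,2,\dots\}$ independent uniform variables, with $\omega$ known. Thus $\omega=1$ is model (1.1) and $\omega=0$ means no censoring. Fix $0<s_-\le s_+<\infty$ and put
$$\mathbb S=[s_-,s_+]^m,\qquad \gamma=\omega+\tfrac12,\qquad \alpha(s)=\frac{s}{s+\gamma}.$$

Let $W$ be the $n\times m$ matrix whose rows are the probability vectors $w(i)^\top$, and let $A=W^\top W$. We impose no condition on $W$. When $A$ is invertible, $\rho_n=n(A^{-1})_{\nu\nu}$.

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm and $\mathbf e_d$ for the basis vectors of $\mathbb R^m$. Inequalities and minima of vectors are coordinatewise. Constants $c,C>0$ depend only on $m,\omega,s_\pm$ and on the basis and radius of Section 3. **They never depend on $n$ or $W$.**

For $j\ge0$, $\lambda>0$ and $\mathbf t\in\mathbb S$, set $D_j(\mathbf t)=\operatorname{diag}(2^{2jt_d})$ and
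$$P_j(\lambda,\mathbf t)=\big[(A/\lambda+D_j(\mathbf t))^{-1}\big]_{\nu\nu}
=\max_{v\ne0}\frac{v_\nu^2}{|Wv|^2/\lambda+\sum_d2^{2jt_d}v_d^2}.\tag{2.1}$$
For $L\ge1$, define
$$R(\mathbf s)=\sum_{j\ge0}P_j(2^{2\gamma j},\mathbf s),\qquad
Q_L(\mathbf t)=\sum_{j\ge0}P_j(L2^{2\omega j},\mathbf t).\tag{2.2}$$
By (2.1), $P_j$ is nondecreasing in $\lambda$, nonincreasing in each $t_d$, and at most $2^{-2jt_\nu}$. Moreover,
$$Q_1\le R,\qquad Q_{L'}\le \frac{L'}{L}Q_L\ \ (L'\ge L),\qquad cn^{-\alpha(s_\nu)}\le R(\mathbf s)\le C.\tag{2.3}$$
For the lower bound, take $v=\mathbf e_\nu$ and $2^j\asymp n^{1/(2s_\nu+2\gamma)}$.

Finally, put $L(\mathbf s,\mathbf s')=1+|\ln(R(\mathbf s)/R(\mathbf s'))|$ and, for a nonempty $S\subseteq\mathbb S$,
$$\Lambda(W,S)=1+\sup_{\mathbf s,\mathbf s'\in S}\frac{Q_{L(\mathbf s,\mathbf s')}(\mathbf s\wedge\mathbf s')}{R(\mathbf s)\vee R(\mathbf s')}.\tag{2.4}$$
By (2.3), $L(\mathbf s,\mathbf s')\le C\ln(en)$.

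## 3. Wavelets and Besov balls

### 3.1. Wavelets

We use an orthonormal basis $(\psi_{j,k})_{j\ge\tau-1,\,k}$ of $\mathbb L^2([0,1])$ from Cohen, Daubechies and Vial (1993), where level $\tau-1\ge0$ holds the scaling functions. We choose it of class $\mathcal C^\omega$, with $K>\max(s_+,1)$ vanishing moments.

Level $j$ has at most $2^{j+1}$ functions. They are supported on intervals of length at most $C2^{-j}$ with bounded overlap, and $\|\psi_{j,k}^{(l)}\|_\infty\le C2^{j(l+1/2)}$ for $l\le\omega$.

### 3.2. Besov balls

Fix $p\in[2,\infty]$ and $q\in[1,\infty]$. A function with level coefficient vectors $\beta_j$ belongs to $B^s_{p,q}(M)$ if the sequence $2^{j(s+1/2-1/p)}\|\beta_j\|_{\ell_p}$ has $\ell_q$ norm at most $M$. Since $p\ge2$, this implies $|\beta_j|\le C2^{-js}$. We take $M\ge3$ large enough that $f_0(x)=2x$ lies in $B^{s_+}_{p,q}(M/2)$.

Let $\mathcal F(\mathbf s)$ be the set of $m$-tuples of densities on $[0,1]$ with $f_d\le M$ and $f_d\in B^{s_d}_{p,q}(M)$ for all $d$. Write
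$$\mathcal R(\hat f,\mathbf s)=\sup_{\mathcal F(\mathbf s)}\mathbb E\|\hat f-f_\nu\|_2^2,\qquad \mathcal R^*(\mathbf s)=\inf_{\hat f}\mathcal R(\hat f,\mathbf s).$$
The *price of adaptation* over $S$ is
$$\mathcal P(W,S)=\inf_{\hat f}\sup_{\mathbf s\in S}\frac{\mathcal R(\hat f,\mathbf s)}{\mathcal R^*(\mathbf s)}.$$

## 4. Estimators

### 4.1. Wavelet coefficient estimators

As in Abbaszadeh *et al.* (2012), censoring is inverted by the operator $T\varphi(x)=(x\varphi(x))'$. Fix $\mathbf t\in\mathbb S$, $L\ge1$ and a level $j$. Put
$$Z_i=\big(T^\omega\psi_{j,k}(Y_i)\big)_k,\qquad \hat H=\sum_{i\ne i'}\langle Z_i,Z_{i'}\rangle\,w(i)w(i')^\top,$$
$$\lambda=L2^{2\omega j},\qquad |u|_\lambda^2=u^\top(A+\lambda I)u,\qquad u_0=(A+\lambda D_j(\mathbf t))^{-1}\mathbf e_\nu.$$
Let $\hat u\in\mathbb R^m$ be the lexicographically first minimizer of
$$(u-u_0)^\top\hat H(u-u_0)+2^{2\gamma j}|u|_\lambda^2\qquad\text{subject to }|u|_\lambda\le|u_0|_\lambda.\tag{4.1}$$
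We estimate the coefficient vector $\beta_j$ of $f_\nu$ by
$$\hat\beta_j=\sum_{i=1}^n\langle w(i),\hat u\rangle Z_i.$$
The demixing weights are thus fitted to the data at each level.

### 4.2. Basic wavelet estimator

With $J=\max(\tau,\lfloor\log_2n\rfloor)$, define
$$\hat f_{\mathbf t,L}=\sum_{j=\tau-1}^J\sum_k\hat\beta_{j,k}\psi_{j,k}.$$
It does not use $M$, $p$ or $q$.

**Proposition 4.1.** *Let $\mathbf t\le\mathbf s$ in $\mathbb S$ and $L\ge1$, with $L=1$ if $\omega=0$. There is a constant $C_0$ such that*
$$\big(\mathbb E\|\hat f_{\mathbf t,L}-f_\nu\|_2^{2L}\big)^{1/L}\le C_0\big(R(\mathbf s)+Q_L(\mathbf t)\big)$$
*on $\mathcal F(\mathbf s)$, and on every $\mathcal F(\tilde{\mathbf s})$ with $\tilde{\mathbf s}\in\mathbb S$ and $\max_d|\tilde s_d-s_d|\le1/\ln(en)$.*

### 4.3. Wavelet estimator with selection

Let $\omega\ge1$ and let $S\subseteq\mathbb S$ be nonempty. Partition $\mathbb S$ into at most $C(\ln(en))^m$ cubes of side at most $1/\ln(en)$. In each cube meeting $S$, choose a point of $S$ where $R$ is at most twice its infimum over that intersection. Call the set of chosen points $S_0$.

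For $\mathbf s,\mathbf s'\in S_0$, put
$$r(\mathbf s)=eC_0(1+\ln|S_0|)\Lambda(W,S)R(\mathbf s),\qquad
\hat f^{\mathbf s,\mathbf s'}=\hat f_{\mathbf s\wedge\mathbf s',\,L(\mathbf s,\mathbf s')+\ln|S_0|},$$
$$B(\mathbf s)=\max_{\mathbf s'\in S_0}\Big(\|\hat f^{\mathbf s,\mathbf s'}-\hat f^{\mathbf s,\mathbf s}\|_2-\sqrt{r(\mathbf s)\vee r(\mathbf s')}\Big)_+.$$
Let $\hat{\mathbf s}$ minimize $B+\sqrt r$ over $S_0$, and set $\tilde f=\hat f^{\hat{\mathbf s},\hat{\mathbf s}}$. This estimator depends on $M$ through $C_0$.

## 5. Results

The assumptions of Sections 2 and 3 apply throughout. We first identify the benchmark for adaptation.

**Proposition 5.1.** *For all $n$, $W$ and $\mathbf s\in\mathbb S$, we have $cR(\mathbf s)\le\mathcal R^*(\mathbf s)\le CR(\mathbf s)$.*

Our main result says when this benchmark can be reached without knowing $\mathbf s$.

**Theorem 5.1.** *Let $m\ge2$. Then $\sup_n\sup_W\mathcal P(W,\mathbb S)<\infty$ if and only if*
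$$2\omega s_+\le(2\omega+1)s_-.\tag{5.1}$$
*Under (5.1), the estimator $\hat f=\hat f_{(s_-,\dots,s_-),1}$ satisfies $\mathcal R(\hat f,\mathbf s)\le C\mathcal R^*(\mathbf s)$ for all $n$, $W$ and $\mathbf s\in\mathbb S$.*

Condition (5.1) always holds when $\omega=0$, and it reads $s_+\le\frac32s_-$ when $\omega=1$. To describe what happens when it fails, define
$$\kappa(\zeta)=\frac{(\omega s_+-\gamma\zeta)_+}{s_++\gamma},\qquad
\pi(s,\zeta)=\alpha(s)\,\frac{\kappa(\zeta)}{s+\kappa(\zeta)}.$$

**Theorem 5.2.** *Let $m\ge2$ and suppose that (5.1) fails.*

(i) *We have*
$$c\,n^{\pi_m}\le\sup_W\mathcal P(W,\mathbb S)\le C\,n^{\pi_m}\ln(2+\ln n),$$
*where the positive exponent is*
$$\pi_2=\max_{s\in[s_-,s_+]}\pi(s,s),\qquad \pi_m=\max_{s\in[s_-,s_+]}\pi(s,s_-)\quad(m\ge3).$$

(ii) *Let $m\ge3$, $s\in[s_-,s_+]$ and $\mathbb S_s=\{\mathbf s\in\mathbb S:s_\nu=s\}$. Then*
$$c\,n^{\pi(s,s_-)}\le\sup_W\mathcal P(W,\mathbb S_s)\le C\,n^{\pi(s,s_-)}.$$

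The proof uses the following evaluation of the price for a given weight matrix.

**Theorem 5.3.** *Let $\omega\ge1$. For all $n$, $W$ and nonempty $S\subseteq\mathbb S$,*
$$c\Lambda(W,S)\le\mathcal P(W,S)\le C\Lambda(W,S)\ln\big(2+\min(|S|,\ln n)\big).$$
*The estimator $\tilde f$ attains the upper bound.*

**Remark 5.1.** Let $\omega=1$ and let $A$ be invertible. Summing the bound $P_j(\lambda,\mathbf t)\le\min(2^{-2jt_\nu},\lambda\rho_n/n)$ gives
$$R(\mathbf s)\le C(\rho_n/n)^{2s_\nu/(2s_\nu+3)},\qquad Q_L(\mathbf t)\le C(L\rho_n/n)^{t_\nu/(t_\nu+1)}.$$
So under (5.1), our bound is at most that of Chaubey *et al.* (2015) with the logarithm removed. Their bound, however, needs no smoothness of the other components.

With (2.3), the second inequality shows that $\Lambda(W,\mathbb S)\le C$ whenever $\rho_n\ln(en)\le n^{1/(2s_++3)}$. A power loss therefore requires both censoring and poorly separated weights.

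**Remark 5.2.** Take $\omega=1$, $m=2$, $\nu=1$ and $[s_-,s_+]=[1,3]$, so that $\pi_2=1/10$. Let $\lceil n^{3/5}\rceil$ observations have weights $(0,1)$ and the others $(\frac12,\frac12)$.

By Section 6.4, the minimax risk is $O(n^{-2/5})$ on each of $\mathcal F(1,3)$ and $\mathcal F(3,1)$. Yet every estimator has risk at least $cn^{-3/10}$ on one of them. Our basic estimator has risk $O(n^{-3/10})$ on both. The earlier bound on $\mathcal F(1,3)$ is of order $(\ln n)^{2/5}n^{-6/25}$.

**Remark 5.3.** The lower bounds respect the standing assumptions of Chaubey *et al.* (2015). The weights of Section 6.4 satisfy $\det A>0$ and $n/\rho_n\to\infty$. For $\omega=1$, the observation densities of Section 6.2 are bounded by $3$.

**Conclusion and perspectives.** In the homogeneous zone $p\ge2$, censoring limits the range of smoothness over which adaptation is free for all weights. We leave open the zone $p<2$, the case of growing $m$, and whether the iterated logarithm in Theorem 5.2(i) is needed.

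## 6. Proofs

For a random variable $V$, write $\|V\|_{(\ell)}=(\mathbb E|V|^\ell)^{1/\ell}$.

### 6.1. Proof of Proposition 4.1

Fix $j\le J$ and put $N=2^j$ and $\sigma=N^\omega$, so that $\lambda=L\sigma^2$. Let $\Theta$ be the matrix whose $d$-th column holds the level $j$ coefficients of $f_d$. Since $2^{J/\ln(en)}\le C$, on all the classes in the statement we have
$$|\Theta\mathbf e_d|\le C2^{-js_d},\qquad \sum_{l>J}|\beta_l|^2\le Cn^{-2s_\nu}\le CR(\mathbf s).\tag{6.1}$$

*Step 1: the noise.* We have $\int_0^1T\varphi(tx)\,dt=\varphi(x)$, and hence $\mathbb EZ_i=\Theta w(i)$. We claim that $z_i=Z_i/\sigma$ satisfies
$$|z_i|^2\le CN,\qquad \mathbb E\langle a,z_i\rangle^2\le C|a|^2\quad\text{for every vector }a.\tag{6.2}$$
Indeed, $T^\omega\varphi$ is a fixed linear combination of the functions $x^l\varphi^{(l)}$, $0\le l\le\omega$. The first bound therefore follows from Section 3.1.

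For the second, take $\varphi=\sum_ka_k\psi_{j,k}$. Then $\|\varphi^{(l)}\|_2\le CN^l|a|$ and $\|\varphi\|_\infty\le C\sqrt N|a|$. If $\omega=0$, use $h_i\le M$. If $\omega\ge1$, the density $g_i$ of $Y_i$ is nonincreasing, so $xg_i(x)\le1$. Thus
$$\mathbb E(T^\omega\varphi(Y_i))^2\le C\Big(\|\varphi\|_\infty^2+\sum_{l=1}^\omega\|\varphi^{(l)}\|_2^2\Big)\le C\sigma^2|a|^2.$$

Write $\mu_i=\mathbb Ez_i$ and $\xi_i=z_i-\mu_i$. Then $|\mu_i|\le C$, and $\xi_i$ also satisfies (6.2). The vectors $b_i=(A+\lambda I)^{-1/2}w(i)$ satisfy $\sum_ib_ib_i^\top\preceq I$ and $|b_i|^2\le1/\lambda$. Set
$$G=\sum_i\mu_ib_i^\top,\qquad \Xi=\sum_i\xi_ib_i^\top,\qquad \Delta=\Xi^\top\Xi-\sum_i|z_i|^2b_ib_i^\top.$$
Let $\Pi$ be the orthogonal projection onto the range of $G$. It is deterministic and has rank at most $m$. Put
$$\Omega=\|\Pi\Xi\|^2+\min\big(\|\Delta\|,\|\Delta\|^2/N\big).$$

*Step 2: a deterministic inequality.* Change variables to $y=(A+\lambda I)^{1/2}u$, with $y_0$ and $\hat y$ corresponding to $u_0$ and $\hat u$. Let
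$$F(y)=|G(y-y_0)|^2+N|y|^2.$$
After division by $\sigma^2$ and subtraction of the constant $y_0^\top\Delta y_0$, criterion (4.1) becomes
$$F(y)+2\langle G(y-y_0),\Pi\Xi(y-y_0)\rangle+y^\top\Delta(y-2y_0).$$
For $|y|\le|y_0|$, the middle term has absolute value at most $\frac12|G(y-y_0)|^2+8\Omega|y_0|^2$. The last term has absolute value at most
$$3\|\Delta\||y||y_0|\le\tfrac12N|y|^2+C\Omega|y_0|^2.\tag{6.3}$$
Here we use Young's inequality if $\|\Delta\|\le N$, and $|y|\le|y_0|$ otherwise.

So the criterion differs from $F$ by at most $F/2+C\Omega|y_0|^2$ on the ball $|y|\le|y_0|$. The global minimizer $(G^\top G+NI)^{-1}G^\top Gy_0$ of $F$ lies in this ball. Consequently,
$$F(\hat y)\le3\min F+C\Omega|y_0|^2.$$
By the definition of $\Delta$, (6.2) and (6.3),
$$|\Xi\hat y|^2\le(\|\Delta\|+CN)|\hat y|^2\le CF(\hat y)+C\Omega|y_0|^2.$$
Now $\hat\beta_j=\sigma(G+\Xi)\hat y$, $\sigma Gy=\Theta Au$ and $\beta_j=\Theta\mathbf e_\nu$. The triangle inequality therefore gives, for every $u\in\mathbb R^m$,
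$$|\hat\beta_j-\beta_j|^2\le C\Big(|\Theta(Au-\mathbf e_\nu)|^2+N\sigma^2|u|_\lambda^2+|\Theta(Au_0-\mathbf e_\nu)|^2+\Omega\sigma^2|u_0|_\lambda^2\Big).\tag{6.4}$$

*Step 3: choice of $u$.* Let $\ell>0$, let $\mathbf r\le\mathbf s$ in $\mathbb S$, and put $D=D_j(\mathbf r)$ and $u=(A+\ell D)^{-1}\mathbf e_\nu$. Then
$$P_j(\ell,\mathbf r)=\ell\,u^\top(A+\ell D)u,\qquad Au-\mathbf e_\nu=-\ell Du.$$
Using $D\succeq I$ and (6.1), we get
$$\ell|u|_\ell^2\le P_j(\ell,\mathbf r),\qquad |\Theta(Au-\mathbf e_\nu)|^2\le C\ell^2u^\top Du\le CP_j(\ell,\mathbf r).$$
The choice $(\ell,\mathbf r)=(\lambda,\mathbf t)$ bounds the last two terms of (6.4). If $L\le N$, take the $u$ given by $(\ell,\mathbf r)=(N\sigma^2,\mathbf s)$, and note that $|u|_\lambda\le|u|_\ell$. If $L>N$, take $u=u_0$. In both cases,
$$|\hat\beta_j-\beta_j|^2\le C\big(P_j(2^{2\gamma j},\mathbf s)+(1+\Omega/L)P_j(L2^{2\omega j},\mathbf t)\big).\tag{6.5}$$

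*Step 4: the bound $\|\Omega\|_{(L)}\le CL$.* Suppose first that $\omega\ge1$, so that $N|b_i|^2\le1/L$.

The quantity $\|\Pi\Xi\|^2$ is bounded by a sum of at most $m^2$ squares of variables $\sum_i\langle a,\xi_i\rangle b_{id}$, with deterministic unit vectors $a$. Each such variable has variance at most $C$ and summands bounded by $C/\sqrt L$. By Lemma A.1, its $\|\cdot\|_{(2L)}$ norm is at most $C\sqrt L$.

Next,
$$\Delta=\sum_{i\ne i'}\langle\xi_i,\xi_{i'}\rangle b_ib_{i'}^\top-\sum_i\big(2\langle\mu_i,\xi_i\rangle+|\mu_i|^2\big)b_ib_i^\top.$$
The second sum has norm at most $C\sqrt N$. To entry $(d,d')$ of the first sum we apply Lemma A.2, with $h_{ii'}=\langle\xi_i,\xi_{i'}\rangle b_{id}b_{i'd'}$. From (6.2) and $\sum_ib_{id}^2\le1$,
$$K_1^2\le CN,\qquad K_3^2\le C/L,\qquad K_4\le C/L.$$
Also, (6.2) gives $|\mathbb E(\xi_i\varphi(Y_i))|\le C\|\varphi(Y_i)\|_{(2)}$ for every $\varphi$. The Cauchy–Schwarz inequality in $i$ and in $i'$ then gives $K_2\le C$. Hence
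$$\big\|\,\|\Delta\|\,\big\|_{(2L)}\le C(\sqrt{LN}+L).$$
Bound the minimum in $\Omega$ by $\|\Delta\|^2/N$ if $L\le N$, and by $\|\Delta\|$ otherwise. This yields $\|\Omega\|_{(L)}\le CL$.

If $\omega=0$ and $L=1$, variances suffice. We still have $\mathbb E\|\Pi\Xi\|^2\le C$, and each entry of the first sum in $\Delta$ has second moment at most $2K_1^2\le CN$. So $\mathbb E\Omega\le C$.

The proposition follows by summing (6.5) over $j$, applying Minkowski's inequality and adding the tail in (6.1). $\square$

### 6.2. Lower bounds and proof of Proposition 5.1

**Lemma 6.1.** *The series defining $R(\mathbf s)$ is at most $C$ times its largest term. If $\omega\ge1$, the same holds for $Q_L(\mathbf t)$.*

*Proof.* By weighted least squares,
$$P_j(\lambda,\mathbf t)=\min\Big\{\lambda|y|^2+\sum_d2^{-2jt_d}z_d^2:\ A^{1/2}y+z=\mathbf e_\nu\Big\}.$$
So the $j$-th term of either series is the minimum of $\sum_{l=1}^{2m}(a_{lj}x_l)^2$ under a linear constraint on $x=(y,z)$ that does not depend on $j$. Each sequence $j\mapsto a_{lj}$ is positive and geometric, with ratio at least $\sqrt2$ or at most $2^{-s_-}$.

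Let $\ell_j$ be the minimum of $\sum_la_{lj}|x_l|$ under the same constraint. Then $\ell_j^2$ is within a factor $2m$ of the $j$-th term. This linear program has a solution supported on linearly independent columns of $[A^{1/2},I]$. At most $4^m$ feasible vectors have this property, and they do not depend on $j$.

These vectors give at most $2m4^m$ geometric sequences $j\mapsto a_{lj}|x_l|$. For each $j$, one of them has its $j$-th term in $[\ell_j/(2m),\ell_j]$. In each sequence, the squares of the terms not exceeding $\max_j\ell_j$ sum to at most $C\max_j\ell_j^2$. Hence $\sum_j\ell_j^2\le C\max_j\ell_j^2$. $\square$

**Proposition 6.1.** *Let $\hat f$ be any estimator and let $\mathbf s,\mathbf s'\in\mathbb S$.*

(i) *We have $\mathcal R(\hat f,\mathbf s)\ge cR(\mathbf s)$.*

(ii) *If $\omega\ge1$ and $L\ge1$, then $e^L\mathcal R(\hat f,\mathbf s)+\mathcal R(\hat f,\mathbf s')\ge cQ_L(\mathbf s\wedge\mathbf s')$.*

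*Proof.* Fix a nonzero $\chi\in\mathcal C_c^\infty((0,1))$ with integral zero. For $N=2^j$ and $0\le k<N$, set
$$\chi_k(x)=N^{-\omega}\chi\big(2N(x-\tfrac14)-k\big),\qquad \eta_k=\Big(-x\frac{d}{dx}\Big)^\omega\chi_k.$$
The $\eta_k$ have disjoint supports in $[\frac14,\frac34]$, and they have integral zero by integration by parts. They satisfy $\|\eta_k\|_\infty\le C$ and $\|\eta_k^{(K)}\|_\infty\le CN^K$. Poincaré's inequality, applied $\omega$ times, gives $\|\eta_k\|_2^2\ge c/N$.

For vectors $a_k\in\mathbb R^m$ with $|a_{kd}|\le N^{-s_d}$, put
$$f_d^a=f_0+\varepsilon\sum_ka_{kd}\eta_k.$$
By Taylor's formula and the vanishing moments, the level $l$ coefficients of $f_d^a-f_0$ are bounded by
$$C\varepsilon N^{-s_d}2^{-l/2}\min\big(1,(N2^{-l})^K\big).$$
Its Besov norm is therefore at most $C\varepsilon$. So $f^a\in\mathcal F(\mathbf s)$ when $\varepsilon$ is a small enough constant.

One censoring maps a function $h$ to $\int_x^1h(y)\,dy/y$. It thus maps $-x\varphi'$ to $\varphi$ for $\varphi\in\mathcal C_c^\infty((0,1))$. Hence $Y_i$ has density
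$$g_i^a=g_0+\varepsilon\sum_k\langle w(i),a_k\rangle\chi_k,$$
where $g_0$ corresponds to $f_0$. For small $\varepsilon$, we have $g_i^a\ge c$ on $[\frac14,\frac34]$. As $\|\chi_k\|_2^2\le CN^{-2\gamma}$,
$$\mathbb E_a\Big(\frac{d\mathbb P_{a'}}{d\mathbb P_a}\Big)^2=\prod_i\Big(1+\int\frac{(g_i^{a'}-g_i^a)^2}{g_i^a}\Big)
\le\exp\Big(C\varepsilon^2N^{-2\gamma}\sum_k|W(a_k-a_k')|^2\Big).\tag{6.6}$$

(i) Lemma 6.1 and (2.1) provide $N=2^j$ and $v$ with
$$v_\nu^2\ge cR(\mathbf s),\qquad |Wv|^2\le N^{2\gamma},\qquad |v_d|\le N^{-s_d}.$$
Let each $a_k$ range over $\{0,v\}$. For neighbouring vertices of this cube, (6.6) is at most $2$ when $\varepsilon$ is small. Lemma A.3 and the orthogonality of the $\eta_k$ give $\mathcal R(\hat f,\mathbf s)\ge c\varepsilon^2v_\nu^2$.

(ii) In the same way, choose $N$ and $v$ with
$$v_\nu^2\ge cQ_L(\mathbf s\wedge\mathbf s'),\qquad |Wv|^2\le LN^{2\omega},\qquad |v_d|\le N^{-(s_d\wedge s_d')}.$$
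For every $k$, put $a_{kd}=v_d\mathbf 1_{\{s_d\le s_d'\}}$ and $a_k'=a_k-v$. Then $f^a\in\mathcal F(\mathbf s)$ and $f^{a'}\in\mathcal F(\mathbf s')$. For small $\varepsilon$, (6.6) is at most $e^L$. The Cauchy–Schwarz inequality gives
$$c\varepsilon|v_\nu|\le\mathbb E_{a'}\|\hat f-f_\nu^a\|_2+\mathbb E_{a'}\|\hat f-f_\nu^{a'}\|_2
\le\sqrt{e^L\mathcal R(\hat f,\mathbf s)}+\sqrt{\mathcal R(\hat f,\mathbf s')}.\qquad\square$$

*Proof of Proposition 5.1.* The lower bound is Proposition 6.1(i). The upper bound is Proposition 4.1 with $\mathbf t=\mathbf s$ and $L=1$, since $Q_1\le R$. $\square$

### 6.3. Proof of Theorem 5.3

*Lower bound.* Suppose that $\mathcal R(\hat f,\cdot)\le xR(\cdot)$ on $S$. Then $x\ge c$ by Proposition 6.1(i). If $R(\mathbf s)\le R(\mathbf s')$ and $L=L(\mathbf s,\mathbf s')$, then $e^LR(\mathbf s)=eR(\mathbf s')$. Proposition 6.1(ii) gives $(e+1)xR(\mathbf s')\ge cQ_L(\mathbf s\wedge\mathbf s')$. Hence $x\ge c\Lambda(W,S)$, and Proposition 5.1 concludes.

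*Upper bound.* Let the truth lie in $\mathcal F(\tilde{\mathbf s})$ with $\tilde{\mathbf s}\in S$, and let $\mathbf s\in S_0$ represent its cube. Since $\hat f^{\mathbf s,\hat{\mathbf s}}=\hat f^{\hat{\mathbf s},\mathbf s}$,
$$\|\tilde f-\hat f^{\mathbf s,\mathbf s}\|_2\le B(\hat{\mathbf s})+B(\mathbf s)+2\sqrt{r(\hat{\mathbf s})}+2\sqrt{r(\mathbf s)}\le4\big(B(\mathbf s)+\sqrt{r(\mathbf s)}\big).$$
For $\mathbf s'\in S_0$, put
$$V_{\mathbf s'}=\|\hat f^{\mathbf s,\mathbf s'}-f_\nu\|_2^2,\qquad \bar r=r(\mathbf s)\vee r(\mathbf s'),\qquad L'=L(\mathbf s,\mathbf s')+\ln|S_0|.$$
Proposition 4.1, (2.3) and (2.4) give $\|V_{\mathbf s'}\|_{(L')}\le\bar r/e$. Therefore
$$\mathbb E\big(V_{\mathbf s'}\mathbf 1_{\{V_{\mathbf s'}>\bar r\}}\big)\le\bar r^{\,1-L'}\,\mathbb EV_{\mathbf s'}^{L'}\le\bar re^{-L'}\le\frac{r(\mathbf s)}{|S_0|}.$$
We also have $\mathbb EV_{\mathbf s}\le r(\mathbf s)$ and $B(\mathbf s)\le\sqrt{V_{\mathbf s}}+\max_{\mathbf s'}(\sqrt{V_{\mathbf s'}}-\sqrt{\bar r})_+$. It follows that $\mathbb E\|\tilde f-f_\nu\|_2^2\le Cr(\mathbf s)$.

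Finally, $R(\mathbf s)\le2R(\tilde{\mathbf s})\le C\mathcal R^*(\tilde{\mathbf s})$ and $|S_0|\le\min(|S|,C(\ln(en))^m)$. $\square$

### 6.4. Proofs of Theorems 5.1 and 5.2

The next lemma compares $Q_1$ with $R$ by moving a perturbation to a lower frequency.

**Lemma 6.2.** *Let $\omega\ge1$, $\zeta\in[s_-,s_+]$ and $\mathbf t,\mathbf s,\mathbf s'\in\mathbb S$. Suppose that $t_\nu=s_\nu=s$ and that $t_d\ge\zeta\wedge s_d'$ for all $d$. With $a=\kappa(\zeta)/(s+\kappa(\zeta))$, we have*
$$Q_1(\mathbf t)\le Cn^{\pi(s,\zeta)}R(\mathbf s)^aR(\mathbf s')^{1-a}.$$

*Proof.* Write $\kappa=\kappa(\zeta)$. By Lemma 6.1, there are $N\ge1$ and $v$ with $v_\nu^2\ge cQ_1(\mathbf t)$, $|Wv|\le N^\omega$ and $|v_d|\le N^{-t_d}$. Put
$$N_1=N^{(\zeta+\omega)/(s_++\gamma)}\in[1,N],\qquad v'=N^{-\kappa}v.$$
The definition of $\kappa$ gives $N^{\omega-\kappa}\le N_1^\gamma$ and $N^{-\zeta-\kappa}\le N_1^{-s_+}$. Hence
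$$|Wv'|\le N_1^\gamma,\qquad |v_d'|\le\max\big(N^{-\zeta-\kappa},N^{-s_d'}\big)\le N_1^{-s_d'}.$$
Using $v'$ in (2.1) at the level with $2^j\le N_1<2^{j+1}$, we obtain
$$R(\mathbf s')\ge cN^{-2\kappa}v_\nu^2.$$
On the other hand, (2.3) and $|v_\nu|\le N^{-s}$ give
$$R(\mathbf s)\ge cn^{-\alpha(s)}N^{2s}v_\nu^2.$$
Raise these bounds to the powers $1-a$ and $a$, and multiply. The powers of $N$ cancel. $\square$

*Proof of Theorem 5.2.* Since (5.1) fails, $\omega\ge1$ and $\kappa(s_-)>0$. We may assume that $\nu=1$.

*Upper bound in (ii).* Let $\mathbf t=(s,s_-,\dots,s_-)$. Lemma 6.2 with $\zeta=s_-$ and $\mathbf s'=\mathbf s$ gives $Q_1(\mathbf t)\le Cn^{\pi(s,s_-)}R(\mathbf s)$ on $\mathbb S_s$. Apply Propositions 4.1 and 5.1 to $\hat f_{\mathbf t,1}$.

*Upper bound in (i).* By Theorem 5.3, it suffices to bound each ratio in (2.4) by $Cn^{\pi_m}$. Order the pair so that $s:=s_1\le s_1'$. Put $\mathbf t=\mathbf s\wedge\mathbf s'$ and $L=L(\mathbf s,\mathbf s')$.

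If $\mathbf t=\mathbf s$, the ratio is at most $L\le C\ln(en)$, which is enough. Otherwise, apply Lemma 6.2 with $\zeta=s_-$ if $m\ge3$. If $m=2$, then $\mathbf t=(s,s_2')$, and the lemma applies with $\zeta=s$. Since
$$R(\mathbf s)^aR(\mathbf s')^{1-a}\le e^{-(L-1)\min(a,1-a)}\big(R(\mathbf s)\vee R(\mathbf s')\big),$$
the ratio is at most
$$CLe^{-(L-1)\min(a,1-a)}\,n^{\pi(s,\zeta)}.$$
We always have $\pi(s,\zeta)\le\pi_m$ and $1-a\ge c$. If $a\ge\pi_m/2$, the factor involving $L$ is bounded. If $a<\pi_m/2$, then $\pi(s,\zeta)<\pi_m/2$, and $L\le C\ln(en)$ suffices.

*Lower bounds.* As $\mathcal P\ge1$, we may take $n$ large. For $m=2$, let $s$ maximize $\pi(s,s)$ and put $\zeta=s$. For $m\ge3$, let $s\in[s_-,s_+]$ be arbitrary and put $\zeta=s_-$. In both cases $\kappa=\kappa(\zeta)>0$, so $\zeta+\kappa=(\zeta+\omega)\alpha(s_+)$. Set
$$N=n^{\alpha(s)/(2s+2\kappa)},\qquad \delta=N^{\zeta-s}\le1,\qquad n_0=\lceil N^{2(\zeta+\omega)}\rceil.$$
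Since $\zeta+\omega\le s+\gamma-\frac12$, we have $n_0=o(n)$, uniformly in $s$. We choose the weights and two classes as follows.

- If $m=2$, take $n_0$ rows $\mathbf e_2$ and $n-n_0$ rows $(\mathbf e_1+\mathbf e_2)/2$. Put $\mathbf s=(s,s_+)$, $\mathbf s'=(s_+,s)$ and $\mathcal D=\{1,2\}$.
- If $m\ge3$, take $n_0$ rows $\mathbf e_3$ and one row $\mathbf e_d$ for each $d\ge4$. Split the other rows as evenly as possible between $(\mathbf e_1+\delta\mathbf e_2)/(1+\delta)$ and $(\mathbf e_2+\mathbf e_3)/2$. Put $\mathbf s=(s,s_-,s_+,\dots)$ and $\mathbf s'=(s,s_+,s_-,\dots)$, with all further coordinates equal to $s_+$, and put $\mathcal D=\{2,3\}$.

We first bound $R$ for either class. Let $\lambda=2^{2\gamma j}$, and normalize $v$ so that the denominator in (2.1) equals $1$. The large groups of rows give
$$|v_1|\le C\sqrt{\lambda/n}+\delta|v_d|\qquad\text{for both }d\in\mathcal D.$$
Some $d\in\mathcal D$ has $|v_d|\le2^{-js_+}$, and $d=\max\mathcal D$ has $v_d^2\le\lambda/n_0$. Also $|v_1|\le2^{-js}$. Hence
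$$P_j\le C\min(2^{-2js},\lambda/n)+C\delta^2\min(2^{-2js_+},\lambda/n_0).$$
Summing over $j$, and using $\delta^2n_0^{-\alpha(s_+)}\le N^{-2s-2\kappa}=n^{-\alpha(s)}$, we obtain
$$R(\mathbf s)\vee R(\mathbf s')\le Cn^{-\alpha(s)}.$$

Now take $v=(1,-1)$ if $m=2$, and $v=(\delta,-1,1,0,\dots,0)$ if $m\ge3$. Then $|Wv|^2=n_0$. At the level with $2^j\le N<2^{j+1}$, (2.1) gives
$$Q_1(\mathbf s\wedge\mathbf s')\ge\frac{\delta^2}{n_02^{-2\omega j}+3N^{2\zeta}}\ge cN^{-2s}.$$
By Proposition 6.1(ii), every estimator has risk at least $cN^{-2s}$ on one of the two classes. The price is therefore at least
$$cN^{-2s}n^{\alpha(s)}=cN^{2\kappa}=cn^{\pi(s,\zeta)}.$$
This proves the lower bound in (i) for $m=2$. For $m\ge3$, both $\mathbf s$ and $\mathbf s'$ lie in $\mathbb S_s$, which proves the lower bound in (ii). Maximizing over $s$ gives the one in (i). $\square$

*Proof of Theorem 5.1.* Necessity follows from Theorem 5.2.

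For sufficiency, put $\gamma_0=\gamma s_-/s_+>0$ and $\mathbf s_\pm=(s_\pm,\dots,s_\pm)$. Condition (5.1) says that $\omega\le\gamma_0$. For fixed $g,s>0$, splitting the following series where its two denominator terms cross gives
$$\sum_{j\ge0}\frac1{x2^{-2gj}+2^{2js}}\asymp(1+x)^{-s/(s+g)}\qquad\text{uniformly in }x\ge0.$$
We apply this to the eigenvalues of $A$, with $(g,s)=(\gamma_0,s_-)$ and with $(g,s)=(\gamma,s_+)$. Both choices give the exponent $\alpha(s_+)$. Hence, for every $\mathbf s\in\mathbb S$,
$$Q_1(\mathbf s_-)\le\sum_{j\ge0}P_j(2^{2\gamma_0j},\mathbf s_-)\asymp\big[(I+A)^{-\alpha(s_+)}\big]_{\nu\nu}\asymp R(\mathbf s_+)\le R(\mathbf s).$$
Propositions 4.1 and 5.1 now give $\mathcal R(\hat f_{\mathbf s_-,1},\mathbf s)\le C\mathcal R^*(\mathbf s)$. $\square$

## Appendix

In the first two lemmas, $\ell\ge2$ and $C$ is universal.

**Lemma A.1** (Bernstein's inequality, moment form). *If the $V_i$ are independent and centred, with $|V_i|\le b$, then*
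$$\Big\|\sum_iV_i\Big\|_{(\ell)}\le C\Big(\Big(\ell\sum_i\mathbb EV_i^2\Big)^{1/2}+\ell b\Big).$$

**Lemma A.2.** *Let the $Y_i$ be independent. For $i\ne i'$, let $h_{ii'}=h_{ii'}(Y_i,Y_{i'})$ be bounded, with conditional mean zero given either argument. Then*
$$\Big\|\sum_{i\ne i'}h_{ii'}\Big\|_{(\ell)}\le C\big(\ell^{1/2}K_1+\ell K_2+\ell^{3/2}K_3+\ell^2K_4\big),$$
*where*

- $K_1^2=\sum_{i\ne i'}\mathbb Eh_{ii'}^2$;
- $K_2$ *is the supremum of* $\sum_{i\ne i'}\mathbb E\big(h_{ii'}\varphi_i(Y_i)\tilde\varphi_{i'}(Y_{i'})\big)$ *over families with* $\sum_i\mathbb E\varphi_i^2(Y_i)\le1$ *and* $\sum_i\mathbb E\tilde\varphi_i^2(Y_i)\le1$;
- $K_3^2$ *is the larger of* $\sup_{i',y}\sum_{i\ne i'}\mathbb Eh_{ii'}^2(Y_i,y)$ *and* $\sup_{i,y}\sum_{i'\ne i}\mathbb Eh_{ii'}^2(y,Y_{i'})$;
- $K_4=\max_{i\ne i'}\|h_{ii'}\|_\infty$.

This is the integrated form of Theorem 3.3 of Giné, Latała and Zinn (2000), combined with the decoupling inequality of de la Peña (1992).

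**Lemma A.3** (Assouad's lemma). *Suppose that the laws $\mathbb P_\theta$, $\theta\in\{0,1\}^N$, have $\chi^2$ divergence at most $1$ between neighbouring vertices. Then every estimator of $\theta$ has maximal expected Hamming error at least $N/4$.*

See Tsybakov (2009), Theorem 2.12.

## References

ABBASZADEH, M., CHESNEAU, C. AND DOOSTI, H. (2012). Nonparametric estimation of a density under bias and multiplicative censoring via wavelet methods. *Statistics and Probability Letters* **82** 932–941.

ANDERSEN, K. AND HANSEN, M. (2001). Multiplicative censoring: density estimation by a series expansion approach. *Journal of Statistical Planning and Inference* **98** 137–155.

BROWN, L. D. AND LOW, M. G. (1996). A constrained risk inequality with applications to nonparametric functional estimation. *Annals of Statistics* **24** 2524–2535.

CAI, T. T. AND LOW, M. G. (2005). On adaptive estimation of linear functionals. *Annals of Statistics* **33** 2311–2343.

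CHAUBEY, Y. P., CHESNEAU, C. AND DOOSTI, H. (2015). Adaptive wavelet estimation of a density from mixtures under multiplicative censoring. *Statistics* **49** 638–659.

COHEN, A., DAUBECHIES, I. AND VIAL, P. (1993). Wavelets on the interval and fast wavelet transforms. *Applied and Computational Harmonic Analysis* **1** 54–81.

DE LA PEÑA, V. H. (1992). Decoupling and Khintchine's inequalities for U-statistics. *Annals of Probability* **20** 1877–1892.

EFRON, B. AND MORRIS, C. (1972). Empirical Bayes on vector observations: an extension of Stein's method. *Biometrika* **59** 335–347.

FAN, J., KE, Z. T. AND SHI, Z. (2026). Optimal demixing of nonparametric densities. arXiv:2603.27457.

GINÉ, E., LATAŁA, R. AND ZINN, J. (2000). Exponential and moment inequalities for U-statistics. In *High Dimensional Probability II*, 13–38. Birkhäuser, Boston.

GOLDENSHLUGER, A. AND LEPSKI, O. (2011). Bandwidth selection in kernel density estimation: oracle inequalities and adaptive minimax optimality. *Annals of Statistics* **39** 1608–1632.

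LIU, H. AND GAO, C. (2019). Density estimation with contamination: minimax rates and theory of adaptation. *Electronic Journal of Statistics* **13** 3613–3653.

MAIBORODA, R. E. (1996). Estimation of the distributions of the components of mixtures having varying concentrations. *Ukrainian Mathematical Journal* **48** 618–622.

MATSUDA, T. (2022). Adapting to general quadratic loss via singular value shrinkage. arXiv:2205.13840.

POKHYL'KO, D. (2005). Wavelet estimators of a density constructed from observations of a mixture. *Theory of Probability and Mathematical Statistics* **70** 135–145.

TSYBAKOV, A. B. (2009). *Introduction to Nonparametric Estimation.* Springer, New York.

VARDI, Y. (1989). Multiplicative censoring, renewal processes, deconvolution and decreasing density: nonparametric estimation. *Biometrika* **76** 751–761.
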